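\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Exact Constructive Guidance Vector Fields\\ for Curves and Ergodic Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guidance vector fields can be smoothed by averaging over the target with a Gaussian weight, but convergence is then guaranteed only to a tube around the target. This paper determines which weights avoid that loss. A positive real-analytic radial weight $k(s)$ in $\R^n$, $n\ge2$, brings almost every initial condition to every bounded steady target if and only if $s^nk(s)$ is strictly decreasing. One such weight gives an exact and infinitely differentiable field for every smooth embedded closed curve, fixed or moving at bounded speed in a bounded region. Another reproduces the statistics of nonperiodic motions. Take any ergodic measure of a Lipschitz differential equation whose support is compact, with upper box dimension less than $n-1$. For every positive gain, the time averages of our autonomous field converge to this measure, in mean over initial conditions. The convergence holds almost everywhere under a weak rate condition. It also does so, with no rate or dimension condition, if the support lies in a hyperplane and the gain exceeds the Lipschitz constant. For fixed smooth curves we give a sampled implementation of any prescribed order of accuracy, which keeps almost global convergence when there are enough samples.
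\end{abstract}

\section{Introduction}

A guidance vector field (GVF) prescribes a velocity at each configuration of a robot, so that the robot approaches a path and then travels along it. One would like the field to have three properties. It should be \emph{constructive}, meaning that one formula produces it from the points and velocities of the path. It should be \emph{smooth}, because lower-level controllers differentiate it. And it should be \emph{exact}: the distance to the path should tend to zero from almost every initial condition. For a closed path, topology does not allow the word ``almost'' to be dropped \cite{yaotop}.

The available constructions each give something up. Fields built from level functions \cite{g2010} need those functions, together with hypotheses on their singular points. The closest-point field \cite{rezende} is exact, but discontinuous on the medial axis. A virtual coordinate gives smoothness and global convergence \cite{yaosf}, but the controller then has memory. Recently, Gon\c{c}alves, Wu, Rezende and Yao \cite{source} replaced the closest point by a Gaussian average over the curve. They used Rantzer's density method \cite{rantzer} to prove almost global convergence to a tube when the Gaussian is narrow. They regard the remaining error as the price of smoothness, and leave moving curves and variable gains open.

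We show that this price comes from the choice of weight. No bounded weight works for all curves, whereas a suitable singular weight gives all three properties at once, with no small parameter.

This raises a broader question. A closed curve is only the simplest recurrent motion, and a coverage or patrol task may be quasiperiodic or chaotic. For a chaotic motion, reaching the right set is not enough. The same set, with the same velocities, can carry many invariant measures, and the closest-point field may select one that was never requested (Subsection \ref{subs:chaos}). Can an explicit field, with neither memory nor a clock, make the robot spend the prescribed fraction of time in each region? Proposition \ref{prop:stat} answers this for all ergodic motions of Lipschitz equations on compact sets of codimension greater than one. The field is obtained by dividing the Gaussian weight by the $n$th power of the distance.

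Several ingredients come from earlier work. The averaging formula, and the use of its denominator as a Rantzer density, are from \cite{source}. Interpolation with singular weights goes back to Shepard \cite{shepard}. The fact that averaging velocities respects the continuity equation underlies flow matching \cite{lipman}. Poisson flows \cite{pfgm} use the Coulomb field, with an extra coordinate, to reach a distribution at rest. Autonomous transport to distributions at rest on regular manifolds of codimension at least two is proved in \cite{beckmann}, and an infinite-time version appears in \cite{efm}. Streaming flow policies \cite{sfp} treat moving data using a Gaussian that shrinks with time. They need a clock, and their guarantee concerns the distribution at each fixed time. Here the target moves, the field is autonomous, and the conclusion concerns time averages along individual solutions.

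In chaos control, the method of \cite{ogy} stabilizes periodic orbits, and that of \cite{bollt} changes a map so that its invariant density approximates a given one. Prescribed statistics on open sets of initial conditions can also be obtained by perturbing certain horseshoes with homoclinic tangencies \cite{kns}. Our construction assumes no hyperbolicity, keeps the prescribed measure exactly, and applies to initial conditions throughout $\R^n$.

The \textbf{contributions of this paper}, all for fully actuated kinematics in $\R^n$, are the following.
\begin{itemize}
\item \textbf{Practical}: we give an exact $C^\infty$ GVF for smooth embedded closed curves and submanifolds, which may move at bounded speed in a bounded region. For fixed curves we also treat variable gains and a cascaded acceleration controller (Proposition \ref{prop:smooth}). A sampled version reaches any prescribed order of accuracy, while any prescribed number of its derivatives stay bounded on bounded sets (Proposition \ref{prop:sample}).
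\item \textbf{Theoretical}: we characterize the analytic radial weights that work for all steady targets (Proposition \ref{prop:weights}). We then prove that one of them reproduces the statistics of any compactly supported ergodic measure of a Lipschitz equation, under either a codimension hypothesis or a hyperplane and gain hypothesis (Proposition \ref{prop:stat}).
\end{itemize}

\subsection{Basic Definitions}

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and ``smooth'' means $C^\infty$. ``Almost every'' refers to Lebesgue measure unless another measure is named. A compact set has \emph{upper box dimension less than $n-1$} if, for some $\alpha<n-1$ and some $C$, it can be covered by $Cs^{-\alpha}$ sets of diameter at most $s$ for every $s\in(0,1]$.

\section{Methodology}

\subsection{The Original Vector Field}

Let $\gamma$ be the periodic arc-length parametrization of a closed curve $\C$ of length $\ell$, and let $G,H>0$. The field of \cite{source} is
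\begin{equation}\label{eq:curve}
\Psi(p)=\frac{\int_0^\ell k(\|p-\gamma(w)\|)\,\big[G(\gamma(w)-p)+H\gamma'(w)\big]\,dw}{\int_0^\ell k(\|p-\gamma(w)\|)\,dw},
\end{equation}
with $k(s)=e^{-s^2/(2r^2)}$. As $r\to0$, the tube to which it converges shrinks to $\C$, while the field approaches the discontinuous one of \cite{rezende}. We keep the form of \eqref{eq:curve}, and let both the target and the weight vary.

\subsection{The Modified Vector Field}

\begin{definition}
A \emph{target} is a family $\xi_t$, $t\ge0$, of random points of $\R^n$ such that $t\mapsto\xi_t$ is continuously differentiable in $L^1$, and $\|\xi_t\|\le R_0$ and $\|\dot\xi_t\|\le V$ almost surely for some constants $R_0,V$. We write $\K_t$ for the support of the law of $\xi_t$, and $d(t,p)$ for the distance from $p$ to $\K_t$.
\begin{itemize}
\item The target is \emph{steady} if the joint law of $(\xi_t,\dot\xi_t)$ does not depend on $t$. We then omit $t$.
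\item It is \emph{smooth of dimension $m$}, with $1\le m<n$, if $\xi_t=\Gamma(t,w)$. Here $w$ has a smooth positive density on a compact $m$-manifold without boundary, $\Gamma$ is smooth, and each $\Gamma(t,\cdot)$ is an embedding.
\end{itemize}
\end{definition}

Every rectifiable closed curve gives the steady target $\xi_t=\gamma(w+Ht)$, with $w$ uniform. Randomness serves only to describe the target, and the controller is deterministic.

\begin{definition}
A \emph{weight} is a positive real-analytic function $k$ on $(0,\infty)$. Put $\theta(s)=s^nk(s)$. Where $d(t,p)>0$, define
\begin{equation}\label{eq:field}
Z(t,p)=\E\,k(\|p-\xi_t\|),\qquad
\Psi(t,p)=\frac{\E\big[k(\|p-\xi_t\|)\,\big(G(\xi_t-p)+\dot\xi_t\big)\big]}{Z(t,p)}.
\end{equation}
For $p\notin\K_0$, let $p_t$, $0\le t<\tau(p)$, be the maximal solution of $\dot p_t=\Psi(t,p_t)$ in $\{d>0\}$ with $p_0=p$. We say that $p$ is \emph{captured} if $d(t,p_t)\to0$ as $t\uparrow\tau(p)$.
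\end{definition}

For a steady target the field is autonomous, and for a curve it is \eqref{eq:curve}. We will use two families of weights:
\begin{align}
k(s)&=s^{-n-b}\,e^{r^2/s^2}, && b>0,\ r\ge0,\label{eq:w1}\\
k(s)&=s^{-n}\,e^{-s^2/(2r^2)}, && r>0.\label{eq:w2}
\end{align}

\begin{proposition}\label{prop:weights}
Fix $G>0$.
\begin{itemize}
\item Almost every $p\notin\K$ is captured, for every steady target, if and only if $\theta$ is strictly decreasing.
\item Suppose that $\theta'>0$ somewhere, as happens for every bounded weight. For each $H>0$ there is a smooth embedded closed curve for which \eqref{eq:curve} has an asymptotically stable equilibrium off the curve.
\item With the weight \eqref{eq:w1}, almost every $p\notin\K_0$ is captured for every target, steady or not. If $r=0$ and $0<c<Gb/(b+1)$, then for almost every such $p$ either $\tau(p)<\infty$ or $d(t,p_t)=O(e^{-ct})$.
\end{itemize}
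\end{proposition}

All proofs are in the Appendix. Proposition \ref{prop:weights} allows corners, self-intersections and fractal supports. It concerns only the distance, and does not say which branch is taken at a crossing.

A singular weight might be expected to destroy smoothness on the target. The essential singularity in \eqref{eq:w1} does not.

\begin{proposition}\label{prop:smooth}
Use the weight \eqref{eq:w1} with any $b,r>0$.
\begin{itemize}
\item For a smooth target, $\Psi$ extends to a smooth function on $[0,\infty)\times\R^n$. If $\Gamma(t,w^*)$ is the target point closest to $p$, then, locally uniformly near the target,
\begin{equation}\label{eq:contact}
\Psi(t,p)=G\big(\Gamma(t,w^*)-p\big)+\partial_t\Gamma(t,w^*)+O(d^4).
\end{equation}
Each path $t\mapsto\Gamma(t,w)$ is a solution, and $d(t,p_t)\to0$ as $t\to\infty$ for almost every $p$.
\item A smooth embedded closed curve is an exponentially stable limit cycle of \eqref{eq:curve} that attracts almost every point. The same holds if $G,H$ are smooth functions of $p$, bounded between positive constants, and $b>\sup\|\nabla(H/G)\|$.
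\item For such a curve, constant gains and $K_v>0$, the cascade
$\ddot p=K_v(\Psi(p)-\dot p)+\frac{d}{dt}\Psi(p)$
satisfies $d(p)\to0$ and $\dot p-\Psi(p)\to0$ for almost every initial position and velocity.
\end{itemize}
\end{proposition}

By \eqref{eq:contact}, the field and its first three derivatives agree on the target with those of the closest-point field, whatever the value of $r$.

We now state the main result. Let $X:\R^n\to\R^n$ be $L$-Lipschitz, with flow $\varphi_t$. Let $\mu$ be an invariant probability measure with compact support $\K$. If $\xi_0$ has law $\mu$, then $\xi_t=\varphi_t(\xi_0)$ is a steady target. With the weight \eqref{eq:w2}, its field is
\begin{equation}\label{eq:erg}
\Psi(p)=\frac{\int\big[G(\xi-p)+X(\xi)\big]\,\|p-\xi\|^{-n}e^{-\|p-\xi\|^2/(2r^2)}\,d\mu(\xi)}{\int\|p-\xi\|^{-n}e^{-\|p-\xi\|^2/(2r^2)}\,d\mu(\xi)}.
\end{equation}
For a continuous function $f$, write $\mu(f)=\int f\,d\mu$ and
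\[
A_Tf(p)=\frac1T\int_0^Tf(p_t)\,dt,\qquad
E_f(S)=\int\Big|\frac1S\int_0^Sf(\varphi_s(\xi))\,ds-\mu(f)\Big|\,d\mu(\xi).
\]
Thus $A_Tf$ is the robot's time average, and $E_f$ is the averaging error of the target itself. If $\mu$ is ergodic, the ergodic theorem gives $E_f(S)\to0$.

\begin{proposition}\label{prop:stat}
Consider \eqref{eq:erg} with any $G,r>0$.
\begin{itemize}
\item Suppose that $\K$ has upper box dimension less than $n-1$. Then almost every solution exists for all $t\ge0$, never meets $\K$, converges to $\K$, and satisfies
\[
\int_0^\infty\|\Psi(p_t)-X(p_t)\|\,dt<\infty.
\]
\item Suppose in addition that $\mu$ is ergodic. Then $A_Tf\to\mu(f)$ in $L^1_{\rm loc}(\R^n)$ for every continuous $f$. For Lipschitz $f$ and compact $Q\subset\R^n\setminus\K$, there is a constant $C$ such that
\begin{equation}\label{eq:rate}
\int_Q|A_Tf(p)-\mu(f)|\,dp\le C\Big(E_f(S)+\frac ST\Big),\qquad 1\le S\le T.
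\end{equation}
If such an $f$ satisfies $\int_1^\infty E_f(S)\,dS/S<\infty$, then $A_Tf\to\mu(f)$ almost everywhere.
\item Suppose instead that $\K$ lies in a hyperplane and $G>L$, with no condition on its dimension. For almost every $p$ there is $\pi(p)\in\K$ such that $\|p_t-\varphi_t(\pi(p))\|\to0$. The preimage under $\pi$ of any $\mu$-null set is Lebesgue null. In particular, if $\mu$ is ergodic, almost every $p$ satisfies $A_Tf(p)\to\mu(f)$ for all continuous $f$.
\end{itemize}
\end{proposition}

The first two statements allow $G$ to be arbitrarily small compared with the Lyapunov exponents of $\mu$. The condition on $E_f$ holds whenever the autocorrelation of $f$ decays at a polynomial rate.

The hyperplane hypothesis can always be met by adding one coordinate. Hence every compactly supported ergodic measure of a Lipschitz equation is, in one more dimension, the physical measure of an explicit autonomous field, with a basin of full measure.

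For the plant $\dot p=X(p)+u$, the feedback is $u=\Psi-X$, which we set to zero on $\K$. The field \eqref{eq:erg} is smooth off $\K$, but we claim no regularity across $\K$.

\subsection{Numerical Implementation}

Let $\C$ be a smooth embedded closed curve, and put $w_i=i\ell/N$. For an even integer $a$ and $\epsilon>0$, define
\[
\Psi_{N,\epsilon}(p)=\frac{\sum_{i=1}^N(\|p-\gamma(w_i)\|^2+\epsilon^2)^{-a/2}\,\big[G(\gamma(w_i)-p)+H\gamma'(w_i)\big]}{\sum_{i=1}^N(\|p-\gamma(w_i)\|^2+\epsilon^2)^{-a/2}}.
\]
This is a rational function without real poles. Richardson extrapolation with $M$ terms gives
\[
\widehat\Psi_N=\sum_{l=1}^Mc_l\,\Psi_{N,l\epsilon},\qquad
c_l=\prod_{\substack{1\le i\le M\\ i\ne l}}\frac{i^2}{i^2-l^2},\qquad \epsilon=\ell N^{-\beta}.
\]
One evaluation takes $O(MN)$ arithmetic operations.

\begin{proposition}\label{prop:sample}
Fix integers $j,M\ge1$, a number $\beta\in(0,1)$, and an even integer $a>\max(n,\,j+2M+1)$. Let $\Psi$ be the field \eqref{eq:curve} with $k(s)=s^{-a}$.
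\begin{itemize}
\item $\Psi$ extends to a $C^j$ field on $\R^n$, and $\|\widehat\Psi_N-\Psi\|_{C^j(B)}=O(N^{-2M\beta})$ on every ball $B$.
\item For all large $N$, the field $\widehat\Psi_N$ has an exponentially stable limit cycle at Hausdorff distance $O(N^{-2M\beta})$ from $\C$. This cycle attracts almost every point of $\R^n$.
\end{itemize}
\end{proposition}

The tracking error therefore tends to zero while the first $j$ derivatives remain bounded on each ball.

\section{Examples}

The following examples are analytical. We report no experiments.

\subsection{The Circle}

Let $\C$ be the unit circle in the plane $x_3=0$ of $\R^3$, and take $k(s)=s^{-4}$. For $A>B\ge0$, the mean of $\cos\phi$ with weight $(A-B\cos\phi)^{-2}$ is $B/A$. Writing $p=(x_1,x_2,x_3)$, we obtain
\[
\Psi(p)=-Gp+\frac{2}{1+\|p\|^2}\,\big(Gx_1-Hx_2,\ Gx_2+Hx_1,\ 0\big).
\]
With $\rho^2=x_1^2+x_2^2$, this gives $\dot x_3=-Gx_3$ and $\dot\rho=G\rho(1-\|p\|^2)/(1+\|p\|^2)$. Every point off the axis converges to the circle itself. For comparison, the Gaussian field with small $r$ has a cycle of radius $1-r^2/2+O(r^4)$, and a Jacobian of order $r^{-2}$ at the center.

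\subsection{A Chaotic Target}\label{subs:chaos}

Embed the unit tangent bundle of a closed hyperbolic surface as $\K\subset\R^6$. Let $X$ be a smooth compactly supported extension of its geodesic flow. This flow has uncountably many ergodic measures with support $\K$.

The closest-point field is the same for all of them. It is smooth near $\K$ and has $\K$ as a hyperbolic attractor. By the Bowen--Ruelle theorem \cite{br}, almost every nearby solution has the statistics of one particular measure, the Liouville measure. In contrast, Proposition \ref{prop:stat} shows that \eqref{eq:erg} produces whichever ergodic measure is inserted in the formula.

\section{Conclusion}

For analytic radial weights, exactness of an averaged GVF for all steady targets is decided by the monotonicity of $s^nk(s)$. One admissible weight gives infinite differentiability on smooth targets, and another reproduces ergodic statistics under the hypotheses of Proposition \ref{prop:stat}. The following questions remain open:
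\begin{itemize}
\item Can the condition on $E_f$ be removed from the almost everywhere statement when $\K$ lies in no hyperplane?
\item Does Proposition \ref{prop:stat} have a counterpart for underactuated systems?
\item How large must $N$ be in Proposition \ref{prop:sample}, in terms of the geometry of the curve?
\end{itemize}

\section{Appendix}

On $\{d>0\}$, the function $Z$ is $C^1$, and $\Psi$ is continuous together with all its derivatives in $p$. The map $\Phi_t(p)=p_t$ is a diffeomorphism of $\{\tau>t\}$ onto its image. We denote its Jacobian determinant by $J_t$.

Since $\|\Psi+Gp\|\le GR_0+V$, every closed ball $B$ centered at the origin with radius $R\ge1+R_0+V/G$ is positively invariant. We call such a ball \emph{large}. Since $\|\xi_t-\xi_s\|\le V|t-s|$ almost surely, $d$ is Lipschitz in $(t,p)$. Consequently $t\mapsto d(t,p_t)$ is Lipschitz, and $p$ is captured whenever $\tau(p)<\infty$. It follows that $p$ is captured if it spends finite time in each set $\{d\ge1/i\}$, $i\in\mathbb N$.

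The letter $C$ denotes constants that may change between occurrences. They may depend on the target, the weight, the gains and the fixed sets of initial conditions.

\begin{lemma}\label{lem:balance}
With $s=\|p-\xi_t\|$, define $\sigma(t,p)=-G\,\E[s^{1-n}\theta'(s)]$. Then
\begin{equation}\label{eq:balance}
\partial_tZ+\Div(Z\Psi)=\sigma,\qquad
\frac{d}{dt}\big[Z(t,p_t)J_t(p)\big]=\sigma(t,p_t)J_t(p).
\end{equation}
For the weight \eqref{eq:w1}, we have $\sigma\ge GbZ$.
\end{lemma}

\begin{proof}
Differentiating under the expectation gives $\partial_tZ=-\Div\E[k(s)\dot\xi_t]$. With $z=p-\xi_t$, we also have
\[
\Div_z\big(z\,k(\|z\|)\big)=nk(s)+sk'(s)=s^{1-n}\theta'(s).
\]
This proves the first identity. The second follows from Liouville's formula $\dot J_t=(\Div\Psi)J_t$. For \eqref{eq:w1}, $-s\theta'/\theta=b+2r^2/s^2\ge b$.
\end{proof}

\begin{lemma}\label{lem:occ}
Let the target be steady, let $\theta'\le0$, and let $B$ be large. For every Borel $f\ge0$,
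\[
\int_{B\setminus\K}\sigma(p)\int_0^{\tau(p)}f(p_t)\,dt\,dp\le\int_{B\setminus\K}f(q)Z(q)\,dq.
\]
\end{lemma}

\begin{proof}
Substitute $q=\Phi_t(p)$, which lies in $B\setminus\K$. Since $\sigma\ge0$, the left side is at most
\[
\int_{B\setminus\K}f(q)\int\sigma(\Phi_{-t}(q))J_{-t}(q)\,dt\,dq,
\]
where $t$ ranges over the backward lifetime of $q$. By \eqref{eq:balance}, the inner integrand equals $-\frac{d}{dt}[Z(\Phi_{-t}(q))J_{-t}(q)]$. The bracket is positive and starts at $Z(q)$, so the inner integral is at most $Z(q)$.
\end{proof}

The next lemma is the density argument of \cite{rantzer}, essentially as used in \cite{source}.

\begin{lemma}\label{lem:trap}
Let the target be steady, and let $\mathcal A$ be compact and disjoint from $\K$. Let $Y(t,p)$ be a $C^1$ field with $\Div(ZY)\ge cZ$ on $\mathcal A$ for $t\ge t_0$, where $c>0$. Then the states at time $t_0$ whose $Y$-solutions remain in $\mathcal A$ forever form a null set.
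\end{lemma}

\begin{proof}
By Liouville's formula, the flow multiplies the $Z\,dp$ measure of this set by at least $e^{c(t-t_0)}$. That measure remains at most $\int_{\mathcal A}Z<\infty$.
\end{proof}

\begin{lemma}\label{lem:reg}
Take a smooth target of dimension $m$, and $k(s)=s^{-a}e^{r^2/s^2}$ with $a>m$ and $r\ge0$. Write $x=(t,p)$. For a smooth function $f(x,w)$, let $\overline f(x)=\E[f\,k(\|p-\xi_t\|)]/Z$.
\begin{itemize}
\item If $r>0$, then $\overline f$ extends smoothly across the target, and $\overline f=f(x,w^*)+O(d^4)$.
\item If $r=0$ and $J$ is an integer with $2\le J<a-m$, then $\overline f$ has a $C^J$ extension, and $\overline f=f(x,w^*)+O(d^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use an elementary extension fact. Suppose that a function is smooth off the target and its derivatives of each order $0\le i\le J$ are $o(d^{J-i})$. Then its extension by zero is $C^J$. Indeed, $d$ is Lipschitz, so each derivative of order less than $J$ has derivative zero at the target.

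\emph{Normal form.} Fix $x_0=(t_0,\Gamma(t_0,w_0))$ and put $q=\|p-\Gamma(t,w)\|^2$. At $x_0$, the only zero of $q$ is $w_0$, and it is a nondegenerate minimum. For $x$ near $x_0$, the Morse lemma with parameters gives coordinates $y=y(x,w)\in\R^m$ near $w_0$ in which
\[
q=\Delta(x)+\|y\|^2,\qquad \Delta=d^2.
\]
Both $\Delta$ and $w^*$ are smooth in $x$. Using a cutoff in $w$, we can write
\begin{equation}\label{eq:normal}
\E[fk]=\int_{\R^m}F(x,y)\,q^{-a/2}e^{r^2/q}\,dy+I(x).
\end{equation}
Here $I$ is smooth, and $F$ is smooth with compact support in $y$. Moreover, $F(x,0)$ is a positive multiple of $f(x,w^*)$.

We will divide \eqref{eq:normal} by a factor $\mathcal N$ that does not depend on $f$. It is enough to show that the result has the stated regularity, and is positive on the target when $f=1$.

\emph{The case $r>0$.} Take $\mathcal N=\Delta^{m-a/2}e^{r^2/\Delta}$. Let $\chi$ be a smooth cutoff equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Split the integral in \eqref{eq:normal} using $\chi(\|y\|^2/q)$.

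On the support of $1-\chi$ we have $q\ge4\Delta/3$, so $e^{r^2/q-r^2/\Delta}\le e^{-r^2/(4\Delta)}$. Each derivative in $x$ costs only a power of $1/\Delta$. After division by $\mathcal N$, this part and all its derivatives therefore vanish faster than any power of $d$. The same is true of $I/\mathcal N$, so both extend smoothly by zero.

In the remaining part, substitute $y=\Delta\zeta/\sqrt{1-\Delta\|\zeta\|^2}$. Then
\[
\frac1q=\frac1\Delta-\|\zeta\|^2,\qquad
\frac{\|y\|^2}{q}=\Delta\|\zeta\|^2,\qquad
dy=\frac{\Delta^m\,d\zeta}{(1-\Delta\|\zeta\|^2)^{m/2+1}}.
\]
After division by $\mathcal N$, this part equals
\begin{equation}\label{eq:laplace}
\int F\Big(x,\frac{\Delta\zeta}{\sqrt{1-\Delta\|\zeta\|^2}}\Big)\chi(\Delta\|\zeta\|^2)\,(1-\Delta\|\zeta\|^2)^{\frac{a-m}2-1}e^{-r^2\|\zeta\|^2}d\zeta.
\end{equation}
Regard $\Delta\in(-1,1)$ as an independent variable. Every derivative of the integrand in $(x,\Delta)$ is bounded by a polynomial in $\|\zeta\|$ times $e^{-r^2\|\zeta\|^2}$. Hence \eqref{eq:laplace} is smooth, and at $\Delta=0$ it is a positive multiple of $F(x,0)$. This proves that $\overline f$ is smooth.

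For the error estimate, replace $f$ by $f-f(x,w^*)$, so that $F(x,0)=0$. The term of $F$ linear in $y$ integrates to zero in \eqref{eq:laplace} by symmetry. The rest contributes $O(\Delta^2)=O(d^4)$.

\emph{The case $r=0$.} Take $\mathcal N=d^{m-a}$ and substitute $y=d(x)\zeta$. The normalized expression is $P(x,d(x))+d^{a-m}I(x)$, where
\[
P(x,\delta)=\int F(x,\delta\zeta)(1+\|\zeta\|^2)^{-a/2}d\zeta.
\]
Since $J<a-m$, the function $P$ and all its $x$-derivatives are $C^J$ in $\delta$. They are also even in $\delta$. The Taylor polynomial of $P$ of degree $J$ at $\delta=0$ therefore becomes smooth in $x$ when we set $\delta^2=\Delta(x)$. Its constant term is a positive multiple of $F(x,0)$.

Any derivative of the Taylor remainder that involves $i\le J$ differentiations in $\delta$ is $o(\delta^{J-i})$. Since $d$ is the norm of a smooth vector, its derivatives of order $i$ are $O(d^{1-i})$. By the chain rule, the remainder evaluated at $\delta=d$ satisfies the extension fact above, and so does $d^{a-m}I$. This proves that $\overline f$ is $C^J$. When $F(x,0)=0$, the normalized expression is $O(d^2)$, which gives the error estimate.
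\end{proof}

The last two lemmas concern the field \eqref{eq:erg}. Fix a large ball $B$ of radius $R$. Here $\theta(s)=e^{-s^2/(2r^2)}$ lies between a positive constant and $1$ for $s\le2R$. Also,
\[
\sigma(p)=\frac{G}{r^2}\int\|p-\xi\|^{2-n}\theta(\|p-\xi\|)\,d\mu(\xi)
\]
is bounded below by a positive constant on $B\setminus\K$. Lemma \ref{lem:occ} thus gives
\begin{equation}\label{eq:occ}
\int_{B\setminus\K}\int_0^{\tau(p)}f(p_t)\,dt\,dp\le C\int_{B\setminus\K}fZ\qquad(f\ge0).
\end{equation}
We measure progress toward the target with the potential
\[
W(p)=\int\|p-\xi\|^{1-n}\,d\mu(\xi).
\]
It controls the correction $u=\Psi-X$, and it changes at most exponentially fast, however irregular $\mu$ may be.

\begin{lemma}\label{lem:W}
On $B\setminus\K$, and along every solution in this set,
\[
d\le\frac WZ,\qquad
\|u\|\le(G+L)\frac WZ\le CW^{-1/(n-1)},\qquad
\Big|\frac{d}{dt}\log W(p_t)\Big|\le C.
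\]
\end{lemma}

\begin{proof}
The weighted average of $\|p-\xi\|$ lies between $d$ and $W/Z$. The vector $u(p)$ is the weighted average of $G(\xi-p)+X(\xi)-X(p)$. Jensen's inequality gives $W^{n/(n-1)}\le\int\|p-\xi\|^{-n}d\mu\le CZ$. These facts prove the bounds on $d$ and $u$.

Let $h(z)=\|z\|^{1-n}$. Invariance of $\mu$ implies $\int\nabla h(p-\xi)^\top X(\xi)\,d\mu=0$. Hence
\[
|\nabla W(p)^\top X(p)|=\Big|\int\nabla h(p-\xi)^\top\big(X(p)-X(\xi)\big)d\mu\Big|\le(n-1)LW(p).
\]
Finally, $\|\nabla W\|\le CZ$, so $|\nabla W^\top u|\le CW$. Adding the two estimates proves the last bound.
\end{proof}

\begin{lemma}\label{lem:scales}
Suppose that $\K$ has upper box dimension less than $n-1$. Let $\lambda,\kappa\ge1$, and let $g:\R^n\to[0,1]$ be $e^\kappa$-Lipschitz. Then
\[
\int_{B\setminus\K}\int_0^{\tau(p)}g(p_t)\,\one_{\{W(p_t)\le e^\lambda\}}\,dt\,dp\le C\big(\lambda\mu(g)+\kappa\big),
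\]
where $C$ does not depend on $g,\lambda,\kappa$.
\end{lemma}

\begin{proof}
By \eqref{eq:occ} and the definition of $Z$, the left side is at most
\[
C\int_{\|z\|\le2R}\int g(\xi+z)\,\one_{\{W(\xi+z)\le e^\lambda\}}\,d\mu(\xi)\,\frac{dz}{\|z\|^n}.
\]
Replacing $g(\xi+z)$ by $g(\xi)$ costs at most $C\int_0^{2R}\min(1,e^\kappa s)\,ds/s\le C\kappa$.

Let $\alpha<n-1$ be a covering exponent of $\K$. Put $\eta=n-1-\alpha$ and $s_0=e^{-\lambda/\eta}$. The region $\|z\|\ge s_0$ contributes at most $C\log(2R/s_0)\mu(g)\le C\lambda\mu(g)$.

Now fix $z$ with $s=\|z\|<s_0$. If $W(\xi+z)\le e^\lambda$, then the closed ball of radius $s$ around $\xi$ has $\mu$-mass at most $e^\lambda(2s)^{n-1}$. Cover $\K$ by $Cs^{-\alpha}$ sets of diameter at most $s$. Each set that contains such a $\xi$ lies in the corresponding ball. Thus
\[
\mu\{\xi: W(\xi+z)\le e^\lambda\}\le Ce^\lambda s^\eta.
\]
The region $\|z\|<s_0$ therefore contributes at most $Ce^\lambda\int_0^{s_0}s^{\eta-1}ds\le C$.
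\end{proof}

We can now prove the four propositions.

\begin{proof}[Proof of Proposition \ref{prop:weights}]
\textbf{First statement}: suppose that $\theta$ is strictly decreasing. By analyticity, $\theta'$ has at most countably many zeros. For each $\xi$, we then have $\theta'(\|p-\xi\|)<0$ for almost every $p$. By Fubini's theorem, $\sigma>0$ almost everywhere off $\K$.

Apply Lemma \ref{lem:occ} to $f=\one_{\{d\ge1/i\}}$. The right side is finite, so almost every point of $B\setminus\K$ spends finite time in each of these sets, and is captured. Large balls exhaust $\R^n$.

If $\theta$ is not strictly decreasing, then either it is constant or $\theta'>0$ somewhere. In the first case, take a target at rest that is uniformly distributed on a sphere. Newton's shell theorem gives $\Psi=0$ inside the sphere, so no interior point is captured. The other case follows from the second statement.

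\textbf{Second statement}: let $\theta'(s_0)>0$. Choose smooth embedded closed curves on the sphere $\|\xi\|=s_0$ whose normalized length measures converge weakly to the uniform measure. For $n=2$, use the circle itself. For $n\ge3$, first approximate the uniform measure by equal masses at finitely many points, and pass a simple closed curve on the sphere through them. Then insert, very near each point, a smooth zigzag of a common large length.

Along a subsequence, the joint laws of $(\xi,\dot\xi)$ converge. The fields then converge in $C^1$ near the origin to a field $\Psi_\infty$. For each curve, $\E\dot\xi=0$ and $\E[\dot\xi\xi^\top]$ is skew-symmetric, because $\E\xi_t$ and $\E[\xi_t\xi_t^\top]$ are constant. These properties pass to the limit, where also $\E\xi=0$ and $\E[\xi\xi^\top]=s_0^2I/n$. Therefore $\Psi_\infty(0)=0$ and
\[
k(s_0)\frac{\partial\Psi_\infty}{\partial p}(0)=-\frac Gn s_0^{1-n}\theta'(s_0)\,I-\frac{k'(s_0)}{s_0}\,\E[\dot\xi\xi^\top].
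\]
The symmetric part is negative definite, so the origin is a hyperbolic sink. It persists, near the origin, for the curves far enough along the subsequence.

\textbf{Third statement}: Lemma \ref{lem:balance} gives $Z(t,p_t)J_t(p)\ge e^{Gbt}Z(0,p)$. Let $\mathcal E(t,\delta)$ be the set of $p\notin\K_0$ with $\tau(p)>t$ and $d(t,p_t)\ge\delta$. Changing variables, we obtain
\begin{equation}\label{eq:tail}
\int_{\mathcal E(t,\delta)}Z(0,p)\,dp\le e^{-Gbt}\int_{\|z\|\ge\delta}k(\|z\|)\,dz\le Ce^{-Gbt}\delta^{-b}e^{r^2/\delta^2}.
\end{equation}
For fixed $\delta$ this is integrable in $t$. Hence almost every point spends finite time in $\{d\ge\delta\}$, and capture follows.

Let $r=0$ and $0<c<Gb/(b+1)$. Set $\delta=e^{-ct}$ in \eqref{eq:tail}, multiply by $e^{ct}$, and integrate. For almost every $p$,
\[
\int_0^{\tau(p)}e^{ct}\,\one_{\{d(t,p_t)\ge e^{-ct}\}}\,dt<\infty.
\]
Suppose that $\tau(p)=\infty$, and let $C$ be a Lipschitz constant of $t\mapsto d(t,p_t)$. If $d(t_1,p_{t_1})\ge2e^{-ct_1}$, the interval $[t_1,t_1+e^{-ct_1}/C]$ contributes at least $1/C$ to this integral. This cannot happen for arbitrarily large $t_1$.
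\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
\textbf{First statement}: apply Lemma \ref{lem:reg} with $a=n+b$ to the components of $G(\Gamma-p)+\partial_t\Gamma$. This gives smoothness and \eqref{eq:contact}, so the target paths are solutions. By uniqueness, no other solution meets the target. Thus $\tau=\infty$, and convergence follows from Proposition \ref{prop:weights}.

\textbf{Second statement}: the weighted averages of $\gamma$ and $\gamma'$ are smooth by Lemma \ref{lem:reg}, so the field is smooth for variable gains too. The tangent at the closest point is orthogonal to the displacement from that point. Hence $\dot d=-G(p)d+O(d^4)$. The curve is thus an exponentially stable cycle, and it attracts a tube $\{d\le\delta\}$.

The field $Y=\Psi/G$ has the same orbits as $\Psi$, and all sufficiently large balls are positively invariant for it. The computation in Lemma \ref{lem:balance} gives $\Div(Z\overline{\gamma'})=0$ and
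\[
\Div(ZY)\ge bZ+Z\,\nabla(H/G)^\top\overline{\gamma'}\ge\big(b-\sup\|\nabla(H/G)\|\big)Z.
\]
By Lemma \ref{lem:trap}, almost every solution enters the tube.

\textbf{Third statement}: the error $v=\dot p-\Psi(p)$ satisfies $\dot v=-K_vv$. Fix $v(0)$ and consider $\dot p=\Psi(p)+v(t)$. Let $B$ be any ball large enough to be positively invariant for this equation. Choose $\delta$ so that $\dot d\le-Gd/2+\|v\|$ when $0<d\le\delta$.

There is $t_0$ such that, for $t\ge t_0$, we have $\|v(t)\|<G\delta/2$ and
\[
\Div\big(Z(\Psi+v)\big)\ge GbZ-\|\nabla Z\|\,\|v\|\ge GbZ/2\quad\text{on }B\cap\{d\ge\delta\}.
\]
The flow up to time $t_0$ is a diffeomorphism. By Lemma \ref{lem:trap}, almost every solution starting in $B$ lies in the tube at some time $t\ge t_0$. It then stays there, and $d\to0$. Fubini's theorem in the coordinates $(p,v)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
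\textbf{First statement}: the set $\K$ is invariant under $\varphi_s$, so $e^{-L|s|}d(x)\le d(\varphi_s(x))\le e^{L|s|}d(x)$. Along a solution this implies $|\dot d|\le Ld+\|u\|$ for almost every $t$. By Lemma \ref{lem:W},
\[
\Big|\frac{d}{dt}\log d(p_t)\Big|\le\frac{CW(p_t)}{Z(p_t)\,d(p_t)}.
\]
The set $\{d\le s\}$ has volume at most $Cs^{n-\alpha}$, with $n-\alpha>1$. Hence $\K$ is null and $1/d$ is integrable on $B$. For each $i\in\mathbb N$, inequality \eqref{eq:occ} gives
\[
\int_B\int_0^{\tau(p)}\one_{\{W(p_t)\le i\}}\Big|\frac{d}{dt}\log d(p_t)\Big|\,dt\,dp\le Ci\int_B\frac{dq}{d(q)}<\infty.
\]
For almost every $p$, all these inner integrals are finite. Suppose that such a $p$ had $\tau(p)<\infty$. By Lemma \ref{lem:W}, $W(p_t)$ would be bounded on $[0,\tau(p))$. Then $\log d(p_t)$ would be bounded too, although $d(p_t)\to0$. Thus $\tau=\infty$ almost everywhere.

Convergence to $\K$ follows from Proposition \ref{prop:weights}. Finally, \eqref{eq:occ} and Lemma \ref{lem:W} give
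$\int_B\int_0^\infty\|u(p_t)\|\,dt\,dp\le C\int_BW<\infty$.

\textbf{Second statement}: choose a large ball $B\supset Q$, and let $f$ be Lipschitz. Subtracting a constant, truncating outside $B$ and rescaling, we may assume that $\mu(f)=0$, that $|f|\le1$, and that $f$ is $1$-Lipschitz. Put
\[
f_S(x)=\frac1S\int_0^Sf(\varphi_s(x))\,ds.
\]
This function is $e^{LS}$-Lipschitz, and $\mu(|f_S|)=E_f(S)$.

By Gronwall's inequality and Lemma \ref{lem:W}, there is $C_1\ge1$ such that, for $S\ge1$ and $0\le s\le S$,
\[
\|p_{t+s}-\varphi_s(p_t)\|\le e^{LS}\int_t^{t+S}\|u(p_{t'})\|\,dt'\le e^{C_1S}W(p_t)^{-1/(n-1)}.
\]
Shifting the interval $[0,T]$ by $s$ changes the integral of $f(p_t)$ by at most $2S$. Averaging over $s\in[0,S]$ gives
\begin{equation}\label{eq:split}
T|A_Tf(p)|\le2S+\int_0^T|f_S(p_t)|\,dt+\int_0^\infty\min\big(2,\,e^{C_1S}W(p_t)^{-1/(n-1)}\big)\,dt.
\end{equation}

We integrate \eqref{eq:split} over $Q$. Since $W$ is bounded on $Q$, Lemma \ref{lem:W} gives $C_2\ge1$ such that $W(p_t)\le e^{C_2T}$ for $p\in Q$ and $t\le T$. Apply Lemma \ref{lem:scales} with $g=|f_S|$, $\lambda=C_2T$ and $\kappa=(L+1)S$. The middle term of \eqref{eq:split} then contributes at most $C(TE_f(S)+S)$.

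The last integrand can exceed a value $y\in(0,2)$ only where $\log W\le(n-1)(C_1S+|\log y|)$. Apply Lemma \ref{lem:scales} with $g=1$ and $\kappa=1$, and integrate over $y$. The last term contributes at most
\[
C\int_0^2(S+|\log y|)\,dy\le CS.
\]
Dividing by $T$ proves \eqref{eq:rate}.

Let $T\to\infty$ and then $S\to\infty$. This gives convergence in $L^1(Q)$. The averages are uniformly bounded on $B$, and compact sets $Q$ exhaust $B\setminus\K$, so convergence holds in $L^1(B)$. Uniform approximation on $B$ extends it to continuous $f$.

Under the integral condition, take $S=\sqrt T$ in \eqref{eq:rate} and integrate against $dT/T$. For almost every $p$, we obtain $\int_1^\infty|A_Tf(p)|\,dT/T<\infty$. As a function of $\log T$, the average $A_Tf(p)$ is $2$-Lipschitz. An integrable Lipschitz function on a half-line tends to zero, so $A_Tf(p)\to0$.

\textbf{Third statement}: translate the hyperplane to $\{\nu^\top x=0\}$, with $\|\nu\|=1$. Invariance of $\K$ gives $\nu^\top X=0$ on $\K$. Therefore $\nu^\top p_t=e^{-Gt}\nu^\top p$, and solutions starting off the hyperplane exist for all time. This coordinate acts as a clock, like the extra coordinate in \cite{pfgm}.

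Fix $\delta>0$ and define
\[
Q=B\cap\{\delta\le|\nu^\top p|\le2\delta\},\qquad
\Pi_t=\{z:\ \|z\|\le2R,\ \delta e^{-Gt}\le|\nu^\top z|\le2\delta e^{-Gt}\}.
\]
Integrating first over the directions parallel to the hyperplane gives
\begin{equation}\label{eq:slab}
\int_{\Pi_t}\|z\|^{-n}dz\le C,\qquad
\int_{\Pi_t}\|z\|^{1-n}dz\le C(1+t)e^{-Gt}.
\end{equation}
Since $Z(p_t)J_t(p)\ge Z(p)$, every Borel $g\ge0$ satisfies
\begin{equation}\label{eq:push}
\int_Qg(p_t)Z(p)\,dp\le\int_{\Phi_t(Q)}gZ\le\int\!\!\int_{\Pi_t}g(\xi+z)\,\frac{dz}{\|z\|^n}\,d\mu(\xi).
\end{equation}
Use the first inequality with $g=\|u\|$, together with Lemma \ref{lem:W} and \eqref{eq:slab}. This yields
\[
\int_Q\|u(p_t)\|Z(p)\,dp\le(G+L)\int_{\Phi_t(Q)}W\le C(1+t)e^{-Gt}.
\]
As $G>L$, it follows that $\int_0^\infty e^{Lt}\|u(p_t)\|\,dt<\infty$ for almost every $p\in Q$.

For $t<t'$, Gronwall's inequality in reverse time gives
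\[
\|\varphi_{t-t'}(p_{t'})-p_t\|\le\int_t^{t'}e^{L(s-t)}\|u(p_s)\|\,ds.
\]
Since $\varphi_{-t}$ is $e^{Lt}$-Lipschitz, the points $\varphi_{-t}(p_t)$ converge to a limit $\pi(p)$. Letting $t'\to\infty$ in the same inequality shows that $\|\varphi_t(\pi(p))-p_t\|\to0$.

Now let $f\ge0$ be bounded and Lipschitz. Apply \eqref{eq:push} to $g=f\circ\varphi_{-t}$, and use \eqref{eq:slab} and the invariance of $\mu$:
\[
\int_Qf(\varphi_{-t}(p_t))Z(p)\,dp\le C\mu(f)+C\,\mathrm{Lip}(f)\,(1+t)e^{(L-G)t}.
\]
In the limit, $\int_Qf(\pi(p))Z(p)\,dp\le C\mu(f)$, with $C$ independent of $f$. Thus the image of $Z\one_Q\,dp$ under $\pi$ is at most $C\mu$.

Countably many sets $Q$ cover the complement of the hyperplane. Hence $\mu$-null sets have Lebesgue null preimages, and in particular $\pi(p)\in\K$ almost everywhere. If $\mu$ is ergodic, Birkhoff's theorem shows that $\mu$-almost every orbit has time averages $\mu(f)$ for all continuous $f$. For almost every $p$, the same holds for the orbit of $\pi(p)$, and therefore for $p_t$.
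\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
\textbf{First statement}: let $\Psi^\epsilon$ be $\Psi_{N,\epsilon}$ with the sums replaced by integrals over the curve. It consists of the first $n$ components of the field of $\C\times\{0\}\subset\R^{n+1}$, with weight $s^{-a}$, evaluated at $(p,\epsilon)$. Since $j+2M<a-1$, Lemma \ref{lem:reg} shows that it is $C^{j+2M}$ jointly in $(p,\epsilon)$. It is even in $\epsilon$, and $\Psi^0=\Psi$.

Lagrange interpolation at the nodes $l^2$ gives $\sum_lc_l=1$ and $\sum_lc_ll^{2i}=0$ for $1\le i<M$. By Taylor's formula,
\[
\Big\|\sum_lc_l\Psi^{l\epsilon}-\Psi\Big\|_{C^j(B)}=O(\epsilon^{2M})=O(N^{-2M\beta}).
\]

It remains to bound the quadrature error. For a smooth $\ell$-periodic function $g$ and any $i\ge2$, expansion in Fourier series gives
\[
\Big|\frac1N\sum_{l=1}^Ng(w_l)-\frac1\ell\int_0^\ell g\Big|\le C_iN^{-i}\sup|g^{(i)}|.
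\]
Apply this to the integrands in the numerator and denominator of $\Psi^\epsilon$, and to their $p$-derivatives of order at most $j$. On $B$, the errors are $O(N^{-i}\epsilon^{-a-i-j})$. Since $\beta<1$ and $i$ is arbitrary, they decay faster than any power of $N$.

The normalized denominators are bounded below on $B$, and all the derivatives involved grow at most polynomially in $N$. The quotient rule shows that $\|\Psi_{N,l\epsilon}-\Psi^{l\epsilon}\|_{C^j(B)}$ also decays faster than any power of $N$.

\textbf{Second statement}: by Lemma \ref{lem:reg}, $\C$ is a periodic orbit of $\Psi$ near which $\dot d=-Gd+O(d^2)$. The return map to a normal disc therefore has a derivative of norm $e^{-G\ell/H}<1$ at the center. It contracts a small closed disc $\Sigma$ into its interior. Choose $\delta>0$ so that all solutions from $\{d\le\delta\}$ cross the interior of $\Sigma$ transversally within a bounded time.

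Both properties persist under $C^1$-small perturbations. For large $N$, the field $\widehat\Psi_N$ thus has an exponentially stable cycle that attracts $\{d\le\delta\}$. The fixed point of a contraction moves by at most a constant times the size of the perturbation. Together with Gronwall's inequality, this gives the distance bound $O(N^{-2M\beta})$.

Finally, $\|\widehat\Psi_N+Gp\|$ is bounded on $\R^n$ independently of $N$. Every solution therefore eventually remains in one fixed ball $B$. On $\mathcal A=B\cap\{d\ge\delta\}$, Lemma \ref{lem:balance} and the $C^1$ convergence give $\Div(Z\widehat\Psi_N)\ge G(a-n)Z/2$ for large $N$. A solution that is not attracted to the cycle remains in $\mathcal A$ from some integer time onward. By Lemma \ref{lem:trap}, the initial conditions of such solutions form a countable union of null sets.
\end{proof}

\end{document}
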